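\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\wh}{\widehat}

\title[When is spectral regularization minimax?]{Kernel regression with an arbitrary spectrum: when spectral regularization is minimax, and what it loses otherwise}
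\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Blanchard and M\"ucke showed that spectral regularization attains the minimax rate of kernel regression under a source condition if the ratios $\mu_{2j}/\mu_j$ of the covariance eigenvalues stay in a compact subinterval of $(0,1/2)$. We replace this assumption by necessary and sufficient conditions, for every bounded kernel, every design, and all norms between $L^2$ and the RKHS norm. In $L^2$, all methods of sufficient qualification are minimax if and only if $\limsup_j\mu_{mj}/\mu_j<m^{-1/2}$ for some $m$. We also find the exact condition for ridge regression, its iterates and gradient descent individually, and the exact power of $n$ that each loses on its worst spectrum. Finally, we identify the monotone scale-invariant filters that are minimax for every spectrum.
\end{abstract}

\maketitle

\section{Introduction and motivation}

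\subsection{Kernel regression}

Let $(X_i,Y_i)_{i\le n}$ be independent copies of a pair $(X,Y)$, where $X$ has law $\nu$, and let $f^*(x)=\EE[Y|X=x]$. Fix a bounded kernel with reproducing kernel Hilbert space $\h$. A spectral regularization method estimates $f^*$ through an approximate inverse $g_\lam$ of the empirical covariance operator. The standard examples are ridge regression, gradient descent and spectral cut-off.

Write $B$ for the population covariance operator and $\mu_1\ge\mu_2\ge\dots$ for its eigenvalues. We assume the source condition $f^*=B^rh$ with $\|h\|_\h\le R$, and we measure the error in the norm $\|B^s\cdot\|_\h$, $0\le s\le\frac12$. This is the norm of $\h$ for $s=0$ and that of $L^2(\nu)$ for $s=\frac12$.

\subsection{Minimax rates under assumptions on the spectrum}

If $\mu_j\asymp j^{-b}$, every method of qualification at least $r+s$ attains the minimax rate \cite{CDV,BM18}. Blanchard and M\"ucke \cite{BM} asked how much of this survives for irregular spectra, with plateaus, gaps or changes of regime. They proved that it remains true if, for large $j$,
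\begin{equation}\label{eq:BM}
2^{-\nu_*}\le\mu_{2j}/\mu_j\le2^{-\nu^*},\qquad 1<\nu^*\le\nu_*<\infty\,.
\end{equation}
(We return to the case $\nu^*=1$ in Section \ref{sec:disc}.) This condition is only sufficient, and it excludes fast decay, which they left open.

Upper bounds in terms of the effective dimension have since been extended in many directions \cite{LRRC,FS,BMM}, and exponential and Gaussian-type decay are treated in \cite{DFH}. Such bounds need not be sharp for irregular spectra. The minimax risk itself is well understood: see \cite{DLM,DM} for arbitrary ellipsoids in white noise, and \cite{PWX} for a variational description under random design. In white noise, \cite{BHMR} gives regularity conditions on the spectrum under which general methods do as well as spectral cut-off.

\subsection{The risk of a given method}

To decide whether a method is minimax one also needs lower bounds on its own risk. Two-sided results are available for power laws \cite{LGSL}, for inner product kernels on spheres of growing dimension \cite{LZLL}, and for more general spectra under concentration assumptions on the features \cite{LLS,Cheng}. Saturation of ridge regression is proved in \cite{LZL}, and \cite{LZLL} shows that it sets in earlier in high dimension. Another line of work compares methods target by target. Spectral cut-off is never much worse than ridge regression and can be much better \cite{DFKU}, and gradient descent also dominates ridge regression \cite{Wu}. We refer to \cite{Cheng} for further recent work, including risk equivalences with the sequence model and the optimality of cut-off among monotone filters. To our knowledge, these works do not identify the spectra on which a given method is minimax, or its largest possible loss.

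\subsection{Contributions: necessary and sufficient conditions}

We answer the question of \cite{BM} assuming only that the kernel is bounded.
\begin{itemize}
\item We determine the spectra for which all methods of qualification $r+s$ are minimax. In $L^2$, the lower bound in \eqref{eq:BM} is not needed, and the critical exponent in the upper bound is $\frac12$ instead of $1$.
\item We give the exact condition for ridge regression, its iterates and gradient descent, for all $r$ and $s$. Qualification $r+s$ turns out to be neither sufficient nor necessary.
\item We compute the worst-case ratio of their risk to the minimax risk, up to constants. For gradient descent in $L^2$ it is $n^{1/(2r+3)}$.
\item We show that this loss is governed by the behavior of the filter near zero, and we characterize the monotone scale-invariant filters that avoid it.
\end{itemize}
The main tool is Proposition \ref{prop:risk}, a two-sided risk bound that holds for every sample size and uses no information on the eigenfunctions.

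\section{Setting}

The kernel $k$ is measurable and normalized so that $k(x,x)\le1$. The space $\h$ is separable, with norm $\|\cdot\|$, and $k_x=k(x,\cdot)$. We put
\[
B=\EE[k_X\otimes k_X]\,,\qquad T=\frac1n\sum_{i=1}^nk_{X_i}\otimes k_{X_i}\,.
\]
As in \cite{BM}, $B$ has infinite rank. Its positive eigenvalues satisfy $\sum_j\mu_j\le1$. Since $k_X\perp\ker B$ almost surely, we may assume that the corresponding eigenvectors $e_j$ form an orthonormal basis of $\h$. Fix $r>0$ and $s\in[0,\frac12]$, and set
\[
\beta:=r+s\,,\qquad \cS(t):=\sum_{\mu_j>t}\mu_j^{2s-1}\,,\qquad \cV(\lam):=\sum_{j\ge1}\frac{\mu_j^{2s+1}}{(\mu_j+\lam)^2}\,.
\]
The function $\cS$ is nonincreasing and right-continuous. For $s=\frac12$ it counts the eigenvalues above $t$. For $0<t<\mu_1$ we write $t_+$ for the smallest eigenvalue strictly larger than $t$.

(1) Noise: $Y=f^*(X)+\eps$, where $\EE[\eps|X]=0$ and $\EE[|\eps|^m|X]\le\frac12m!\,\sigma^2M^{m-2}$ for all $m\ge2$. We take $M\ge\sigma>0$, so that $\mathcal N(0,\sigma^2)$ noise is allowed.

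(2) Source condition: $f^*=B^rh$ with $\|h\|\le R$.

(3) Model: $\cM$ is the set of distributions with $X$-marginal $\nu$ that satisfy (1) and (2).

(4) Regularization: a \emph{method} is a family $(g_\lam)_{0<\lam\le1}$ of functions on $[0,1]$. Its residual is $r_\lam(t)=1-tg_\lam(t)$, and its estimator is
\[
\wh f_\lam:=g_\lam(T)\,\frac1n\sum_{i=1}^nY_ik_{X_i}\,.
\]
Let $\rho_q(x)=(1+x)^{-q}$ for $0<q<\infty$, and $\rho_\infty(x)=e^{-x}$. The method is of \emph{type} $q$ if, for some $K\ge1$ and all $t,\lam$,
\begin{equation}\label{eq:type}
|g_\lam(t)|\le\frac K{t+\lam}\,,\qquad|r_\lam(t)|\le K\rho_q(t/\lam)\,.
\end{equation}
For finite $q$, these are precisely the regularizations of qualification at least $q$ considered in \cite{BM}. The method is of \emph{exact type} $q$ if in addition
\begin{equation}\label{eq:exact}
g_\lam(t)\ge\frac1{K(t+\lam)}\,,\qquad r_\lam(t)\ge\frac1K\rho_q(Kt/\lam)\,.
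\end{equation}
Ridge regression is of exact type $1$. Its iterates, given by $r_\lam(t)=\rho_q(t/\lam)$ for real $q>0$, are of exact type $q$. Gradient flow is of exact type $\infty$, and so is gradient descent, $r_\lam(t)=(1-t/2)^{\lceil2/\lam\rceil}$.

The worst-case risk of a method, and its value under the best a priori parameter choice, are
\[
\cR_n(\lam):=\sup_{\PP\in\cM}\EE\|B^s(\wh f_\lam-f^*)\|^2\,,\qquad\cR_n^*:=\inf_{0<\lam\le1}\cR_n(\lam)\,.
\]

\section{Main results}

The benchmark is the sequence
\[
a_n:=R\,t_n^\beta\,,\qquad t_n:=\min\big\{t>0:\ \sigma^2\cS(t)/n\le R^2t^{2\beta}\big\}\,.
\]
This is the familiar white noise rate \cite{DLM,DM}, and we claim no novelty for it. The rate of \cite{BM} is $\tilde a_n:=R\,\tilde t_n^{\,\beta}$, where
\[
\tilde t_n:=\max\big\{t:\ R^2t^{2r+1}\le\sigma^2\cF(t)/n\big\}\,,\qquad\cF(t):=\#\{j:\mu_j\ge t\}\,.
\]

\begin{theo}[Minimax rate]\label{th:minimax}
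For every $n$ and every estimator $\wh f$,
\[
\sup_{\PP\in\cM}\EE\|B^s(\wh f-f^*)\|^2\ge\frac{a_n^2}{30}\,,\qquad
\sup_{\PP\in\cM}\PP^{\otimes n}\Big(\|B^s(\wh f-f^*)\|^2>\frac{a_n^2}{60}\Big)\ge\frac1{240}\,,
\]
and spectral cut-off satisfies $\cR_n^*=O(a_n^2)$. If $s=\frac12$, then $a_n=\tilde a_n$. If $s<\frac12$, then $a_n\le\tilde a_n$, and $a_n\asymp\tilde a_n$ if and only if $\inf_j\mu_{2j}/\mu_j>0$.
\end{theo}

Accordingly, we call a method \emph{minimax} if $\cR_n^*=O(a_n^2)$.

\begin{theo}[Upper rate: the exact condition]\label{th:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] For some $x\in(0,1)$, $\ \limsup_{t\to0}\cS(xt)/\cS(t)<x^{-2}$.
\item[(b)] Every method of type $q\ge r+s$ is minimax.
\item[(c)] Some method of exact type $r+s$ is minimax.
\end{enumerate}
For $s=\frac12$ they are also equivalent to
\begin{enumerate}
\item[(d)] For some integer $m\ge2$, $\ \limsup_{j\to\infty}\mu_{mj}/\mu_j<m^{-1/2}$.
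\end{enumerate}
If they hold, every method of type $q\ge r+s$ satisfies, for $\lam=t_n$ and $n\ge n_0$, with probability at least $1-\eta$,
\begin{equation}\label{eq:dev}
\|B^s(\wh f_\lam-f^*)\|\le C\sqrt{\log(8/\eta)}\;a_n\,,\qquad\text{provided }\log(8/\eta)\le nt_n\sigma^2/M^2\,.
\end{equation}
Here $C$ does not depend on $R,\sigma,M,\eta$, and $n_0$ does not depend on $\eta$.
\end{theo}

{\bf Remark:} Under \eqref{eq:BM} we have $\cS(t)\asymp t^{2s-1}\cF(t)$ and $\cF(xt)\lesssim x^{-1/\nu^*}\cF(t)$ for small $t$. So (a) holds, and $\nu^*>1/(1+2s)$ would already suffice. The factor $\log(8/\eta)$ of \cite{BM} is replaced in \eqref{eq:dev} by its square root. Moreover (a) implies $nt_n\gtrsim t_n^{-2r}$, so the admissible range of $\log(8/\eta)$ is at least of order $t_n^{-2r}$, compared with $\tilde t_n^{\,-r}$ in \cite{BM}.

\medskip
A particular method can be minimax on more spectra, or on fewer. For $0<t<\mu_1$ define
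\[
\Lambda_q(t):=\begin{cases}t^{\beta/q}&\text{if }q<\beta\,,\\ t^{\beta/q}\,t_+^{1-\beta/q}&\text{if }\beta\le q<\infty\,,\\ t_+/\log(e\,t_+/t)&\text{if }q=\infty\,.\end{cases}
\]

\begin{theo}[Individual methods]\label{th:indiv}
Consider a method of exact type $q\in[\frac12,\infty]$.
\begin{enumerate}
\item[(i)] If $q\ge r+s$, it is minimax if and only if there is $C\ge1$ such that, for all small $t$,
\begin{equation}\label{eq:crit}
\sum_{\mu_j\le t}\mu_j^{2s+1}\le C\,\Lambda_q(Ct)^2\sum_{\mu_j>t}\mu_j^{2s-1}\,.
\end{equation}
If $\inf_j\mu_{j+1}/\mu_j>0$, this is equivalent to (a).
\item[(ii)] If $q<r+s$, it is minimax if and only if $s=\frac12$ and $\cF(t^2)=O(\cF(t))$ as $t\to0$.
\end{enumerate}
The conditions are sufficient for every method of type $q$, exact or not.
\end{theo}

To measure what is lost when these conditions fail, let
\[
\cL_n:=\sup\ \cR_n^*/a_n^2\,,
\]
where the supremum runs over all input spaces, kernels and designs with $\mu_1\ge\frac14$. This restriction only excludes degenerate scalings of the kernel. Put $\alpha:=s/(r+s)$ and $D:=1+(1+\alpha)(2r+1)$.

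\begin{theo}[Worst-case loss]\label{th:loss}
For a method of exact type $q\in[\frac12,\infty]$ we have $\cL_n\asymp n^{\chi_q}$ as $n\to\infty$, where
\[
\chi_\infty=\frac1D\,,\qquad\chi_q=\max\Big\{\frac1D\,,\ \min\Big(\frac{1-\alpha q}{q+1}\,,\ \frac{1-s}{q+1-s}\Big)\Big\}\quad(q<\infty)\,.
\]
For the Gaussian kernel on $\RR$ there is a fixed design such that $\cR_n^*/a_n^2\gtrsim n^{\chi_q}/\log^2n$ along a subsequence.
\end{theo}

For the two most common methods the exponents are as follows.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c}
&L^2(\nu)\text{-norm}&\h\text{-norm}\\\hline
\text{gradient descent}&\frac1{2r+3}&\frac1{2r+2}\\
\text{ridge regression}&\max\big\{\frac1{2r+3},\min\big(\frac r{2r+1},\frac13\big)\big\}&\frac12
\end{array}
\]
No amount of qualification removes the loss. The remedy lies at the other end of the spectrum. Say that a method has \emph{order} $p\ge1$ if
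\[
K^{-1}\le|g_\lam(t)|\,(t+\lam)^p\,t^{1-p}\le K\qquad(0<t\le1)\,,
\]
and that it is \emph{damped} if $|g_\lam(t)|\le K$ for $t<\lam/K$. Methods of exact type have order $1$. The residual $(1-(t/(t+\lam))^p)^q$ gives order $p$ and type $q$. Spectral cut-off is damped and of every type.

\begin{theo}[Methods that are minimax for every spectrum]\label{th:univ}
Consider a method of type $q\ge r+s$, with $q>\frac12$.
\begin{enumerate}
\item[(i)] If $s=\frac12$ and the method has order $p$, then $\cL_n\asymp n^{1/(2r+1+2p)}$. The lower bound holds for every data-dependent choice of $\lam$: there is a sequence of problems with $a_n^2\lesssim1/n$ in which, with probability tending to one,
\[
\inf_{0<\lam\le1}\|\wh f_\lam-f^*\|^2_{L^2(\nu)}\gtrsim n^{-1+1/(2r+1+2p)}\,.
\]
\item[(ii)] If the method is damped, then $\cL_n=O(1)$, and it is minimax for every kernel and design.
\item[(iii)] Suppose that $tg_\lam(t)=\varphi(t/\lam)$ with $\varphi$ nondecreasing. The method is minimax for every kernel and design if and only if $\varphi$ vanishes on a neighborhood of $0$.
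\end{enumerate}
\end{theo}

\section{Discussion}\label{sec:disc}

{\bf Slow decay.} Let $\mu_j=c/(j\log^2(j+1))$. Condition (d) holds, so in $L^2$ all methods of sufficient qualification are minimax. For $s=0$ we have $\cS(xt)/\cS(t)\to x^{-2}$, so by Theorem \ref{th:indiv} neither ridge regression nor gradient descent is minimax in $\h$. This spectrum satisfies the inequalities in \eqref{eq:BM} with $\nu^*=1$. That value is admitted in the statement of \cite{BM}, but the proof there sums a geometric series of ratio $2^{1-\nu^*}$ and needs $\nu^*>1$.

{\bf Fast decay and the Gaussian kernel.} If $\mu_j\asymp e^{-cj}$, then (a) holds for all $s$, which settles the case left open in \cite{BM}. In $\h$-norm, $a_n^2\asymp n^{-2r/(2r+1)}$ is smaller than $\tilde a_n^2$ by a power of $\log n$.

Faster decay behaves differently. Take the kernel $e^{-|x-y|^2/2}$ and the uniform design on the unit circle of $\RR^2$. The distinct eigenvalues are the Fourier coefficients $u_l\asymp2^{-l}/l!$ of $e^{\cos\phi-1}$, with multiplicity at most two. Since $\cF(t^2)=O(\cF(t))$ and (d) holds, \emph{ridge regression is minimax in $L^2$ for every $r>0$}. For $s<\frac12$ and finite $q\ge\beta$, the worst case in \eqref{eq:crit} is $t=u_{l+1}$, where the condition reads
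\[
(u_{l+1}/u_l)^{2s+1-2\beta/q}=O(1)\,.
\]
The qualification needed is therefore $2\beta/(2s+1)$ instead of $\beta$. In particular, \emph{ridge regression is minimax in $\h$ if and only if $r\le\frac12$}, although its qualification covers $r\le1$. Gradient descent is minimax here for all $r$ and $s$.

{\bf A damped method without diagonalization.} One can sharpen the ridge filter by a polynomial, an idea used in \cite{FMMS} to approximate principal component projections. Let $N\ge2q+2+2\log_2(1/\lam)$ be odd, and let $tg_\lam(t)$ be the probability that a binomial variable with parameters $N$ and $t/(t+\lam)$ exceeds $N/2$. Chernoff's bound gives $tg_\lam(t)\le(4t/\lam)^{N/2}$ and $r_\lam(t)\le(4\lam/t)^{N/2}$. Hence the method is damped and of type $q$. By Theorem \ref{th:univ}, $O(\log n)$ linear systems with the single operator $T+\lam$ suffice to attain the minimax rate on every spectrum.

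{\bf Parameter choice.} The necessary conditions in Theorems \ref{th:main} and \ref{th:indiv} concern the mean squared error under a priori parameter choices. We have not shown that they remain necessary for rules that use the responses; only the lower bound of Theorem \ref{th:univ}(i) covers such rules. We also do not address adaptation to unknown $r$, $R$ or spectrum.

\section{Proofs}

Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ may depend on $r,s,R,\sigma$ and the method, but not on $n,t,\lam$. In statements about a fixed design they may also depend on its spectrum. In bounds on $\cL_n$ they do not. For a given type $q$ we write $\rho=\rho_q$, $\Lambda=\Lambda_q$ and
\[
\cB(\lam):=\max_j\mu_j^\beta\rho(\mu_j/\lam)\,.
\]
The function $\cB$ is nondecreasing, and $\cB(\lam)\le\lam^{\min(q,\beta)}$ for finite $q$. The function $\cV$ is decreasing, and $\cV(c\lam)\le c^{-2}\cV(\lam)$ for $c\le1$.

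\subsection{Preliminaries}

The definition of $t_n$ gives $\sigma^2\cS(t_n)/n\le a_n^2\le\sigma^2\cS(t_n^-)/n$. By monotonicity, $t\le t_n$ if and only if $R^2t^{2\beta}\le\sigma^2\cS(t^-)/n$, and
\begin{equation}\label{eq:an}
a_n^2\le\max\big\{R^2t^{2\beta},\ \sigma^2\cS(t)/n\big\}\qquad\text{for all }t>0\,.
\end{equation}
Since $\cS(t)\le t^{2s-2}\sum_j\mu_j\le t^{2s-2}$, we also have $t_n^{2r+2}\le\sigma^2/(R^2n)$. Thus $t_n\to0$ uniformly over all spectra. In particular $t_n<\mu_1$, and hence $\cS(t_n)\ge1$, for large $n$.

The first lemma is a standard argument from the theory of regular variation \cite[Chapter 2]{BGT}.

\begin{lem}\label{lem:index}
Condition (a) holds if and only if $\cV(t)\lesssim\cS(t)$ for small $t$. In that case $\cS(t)\gtrsim t^{2s-1}$ for small $t$. For $s=\frac12$, (a) is equivalent to (d).
\end{lem}

\begin{proof}
Let
\[
U(t):=\sum_j\mu_j^{2s-1}\min(1,\mu_j^2/t^2)=2t^{-2}\int_0^tu\,\cS(u)\,du\,.
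\]
Then $\cS\le U$ and $U/4\le\cV\le U$. Under (a) there is $\vartheta<1$ with $\cS(xt)\le\vartheta x^{-2}\cS(t)$ for small $t$. Therefore $U(t)\le\sum_{i\ge0}x^{2i}\cS(x^{i+1}t)\lesssim\cS(t)$.

Conversely, let $U\le C\cS$ near $0$, with $C\ge2$. The function $H(t)=t^2U(t)$ satisfies $H'(t)=2t\cS(t)\ge2H(t)/(Ct)$ almost everywhere, so $H(xt)\le x^{2/C}H(t)$. With $b=2-2/C<2$ we obtain, for small $t$ and all $x\le1$,
\begin{equation}\label{eq:potter}
\cS(xt)\le U(xt)\le Cx^{-b}\cS(t)\,.
\end{equation}
Taking $x$ small gives (a). Moreover, for $\mu_{j+1}\le t<\mu_j$ and large $j$,
\[
\cS(t)=\cS(\mu_{j+1})\gtrsim\cV(\mu_{j+1})\ge\mu_{j+1}^{2s-1}/4\ge t^{2s-1}/4\,.
\]

Let $s=\frac12$. Applying \eqref{eq:potter} with $t=\mu_j$ and $x=(C/m)^{1/b}$ gives $\cS(x\mu_j)<mj$, that is, $\mu_{mj}\le x\mu_j$. For large $m$ we have $x<m^{-1/2}$, which proves (d). Conversely, suppose $\mu_{mj}\le x\mu_j$ for large $j$, with $x<m^{-1/2}$. Taking $j=\cS(t)+1$ gives $\cS(xt)<m(\cS(t)+1)$, and (a) follows.
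\end{proof}

The next lemma says that $\Lambda(t)$ is essentially the largest parameter whose bias is of order $t^\beta$.

\begin{lem}\label{lem:Lambda}
The function $\Lambda$ is nondecreasing on $(0,\mu_1)$ and bounded by $1$, and $\Lambda(t)\ge t$ if $q\ge\beta$. Furthermore:
\begin{enumerate}
\item $\cB(c\Lambda(t))\le t^\beta$, with $c=1$ if $q<\infty$.
\item If $t$ is small, $\lam\le1$ and $\cB(\lam)\le t^\beta$, then $\lam\le C\Lambda(Ct)$.
\item $t^{2\beta}\le C\Lambda(t)^d\,\cS(t)$, where $d:=\min(2q,2r+1)$ and $C$ depends only on $r,s$.
\end{enumerate}
\end{lem}

\begin{proof}
The first assertions follow from the definition, because $y/\log(ey)$ increases on $[1,\infty)$. For finite $q$ put $\theta=\beta/q$.

(1) Only eigenvalues $\mu\ge t_+$ matter. For finite $q$ we have $\mu^\beta\rho(\mu/\Lambda(t))\le\mu^{\beta-q}\Lambda(t)^q\le t^\beta$, using $\mu\ge t_+$ if $q\ge\beta$ and $\mu\le1$ otherwise. For $q=\infty$ we have $\mu/\Lambda(t)\ge\log(e\mu/t)$, so $c=\min(1,1/\beta)$ works.

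(2) If $q<\beta$, use $\cB(\lam)\ge\mu_1^\beta(\lam/2)^q$. If $\beta\le q<\infty$, let $u=2^{1/\theta}t$. The inequality $u_+^\beta\rho(u_+/\lam)\le t^\beta$ gives
\[
1+u_+/\lam\ge2(u_+/u)^\theta\ge1+(u_+/u)^\theta\,,
\]
so $\lam\le\Lambda(u)$. If $q=\infty$, let $u=et$. The same inequality gives $u_+/\lam\ge\beta\log(eu_+/u)$, so $\lam\le\Lambda(u)/\beta$.

(3) If $q<\beta$, then $d=2q$, $t^{2\beta}=\Lambda(t)^d$ and $\cS(t)\ge1$. If $\beta\le q<\infty$, then $\Lambda(t)\le t_+\le1$ gives
\[
t^{2\beta}=\Lambda(t)^{2q}\,t_+^{2r+1-2q}\,t_+^{2s-1}\le\Lambda(t)^d\,\cS(t)\,.
\]
Finally, $\log(ey)\le y^\theta/\theta$ for $y\ge1$ and $0<\theta\le1$. Hence $\Lambda_\infty\gtrsim\Lambda_{r+1/2}$, which settles $q=\infty$.
\end{proof}

\subsection{A two-sided risk bound}

Put $Z=T-B$ and $\cT_\lam=\tr\big(B^{2s}g_\lam(T)^2T\big)$. We have
\begin{equation}\label{eq:decomp}
B^s(\wh f_\lam-f^*)=-B^sr_\lam(T)f^*+\frac1n\sum_{i=1}^n\eps_iB^sg_\lam(T)k_{X_i}\,.
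\end{equation}
The mean squared error is therefore at most $\EE\|B^sr_\lam(T)f^*\|^2+\sigma^2\EE\cT_\lam/n$, with equality for $\mathcal N(0,\sigma^2)$ noise.

Let $m_j(I):=\EE\langle\mathbf 1_I(T)e_j,e_j\rangle$ be the averaged spectral measure of $T$ at $e_j$. It is a probability measure on $[0,1]$, and
\begin{equation}\label{eq:moments}
\int u\,dm_j(u)=\mu_j\,,\qquad\int(u-\mu_j)^2dm_j(u)=\EE\|Ze_j\|^2\le\frac{\EE\,e_j(X)^2}n=\frac{\mu_j}n\,.
\end{equation}
Choosing $f^*=R\mu_j^re_j$ with Gaussian noise, and keeping only the $j$-th coordinate of the bias, shows that every method satisfies
\begin{equation}\label{eq:lowgen}
\cR_n(\lam)\ge R^2\sup_j\mu_j^{2\beta}\Big(\int r_\lam\,dm_j\Big)^2+\frac{\sigma^2}n\sum_j\mu_j^{2s}\int u\,g_\lam(u)^2dm_j(u)\,.
\end{equation}

\begin{prop}\label{prop:risk}
Let $n\ge1$ and $0<\lam\le1$. For a method of type $q$ and any $t$ with $\cB(\lam)\le t^\beta$,
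\begin{gather}
\cR_n(\lam)\le CR^2\Big(t^{2\beta}+\frac{\min\{\cS(t),\cV(\lam)\}}n\Big)+\frac{\sigma^2}n\EE\cT_\lam\,,\label{eq:up1}\\
\EE\cT_\lam\le C\Big(1+\frac1{n\lam}\Big)\cV(\lam)\,.\label{eq:up2}
\end{gather}
For a method of exact type $q$,
\begin{equation}\label{eq:low}
\cR_n(\lam)\ge K^{-2}\Big(R^2\cB(\lam/K)^2+\frac{\sigma^2}n\cV(\lam+1/n)\Big)\,.
\end{equation}
The constant $C$ depends only on $q$ and $K$.
\end{prop}

\begin{proof}
\emph{Bias.} Let $\psi(u)=\rho(u/\lam)$. By \eqref{eq:type}, $r_\lam=\psi^{s/\beta}\,w\,\psi^{r/\beta}$ with $|w|\le K$. The Cordes inequality \cite{Fur} states that $\|A_1^\theta A_2^\theta\|\le\|A_1A_2\|^\theta$ for positive operators and $0\le\theta\le1$. Applying it on both sides of $w(T)$ gives
\[
\|B^sr_\lam(T)B^r\|\le K\|B^\beta\psi(T)\|\,.
\]
Next, for all $u,v\ge0$,
\[
|\psi(u)-\psi(v)|\le C\,\frac{|u-v|}{v+\lam}\,.
\]
If $u+\lam\ge(v+\lam)/2$, this follows from $|\psi'(y)|\le C/(y+\lam)$. Otherwise the fraction exceeds $\frac12$, while $0\le\psi\le1$. By the spectral theorem,
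\[
\|(\psi(T)-\psi(B))e_j\|=\|(\psi(T)-\psi(\mu_j))e_j\|\le C\,\frac{\|Ze_j\|}{\mu_j+\lam}\,.
\]
This is a weighted form of the classical Hilbert--Schmidt estimate for Lipschitz functions of operators \cite{BS}. Let $P=\mathbf 1\{B>t\}$ and $A_t=B^\beta(B+\lam)^{-1}P$. Split
\[
B^\beta\psi(T)=B^\beta(I-P)\psi(T)+B^\beta P\psi(B)+B^\beta P(\psi(T)-\psi(B))\,.
\]
The first two terms have norm at most $t^\beta$. The third has Hilbert--Schmidt norm at most $C\|A_tZ\|_\HS$, by the previous estimate summed over $j$. Hence
\begin{equation}\label{eq:bias}
\|B^sr_\lam(T)B^r\|\le C\big(t^\beta+\|A_tZ\|_\HS\big)\,.
\end{equation}
By \eqref{eq:moments},
\[
n\,\EE\|A_tZ\|_\HS^2\le\sum_{\mu_j>t}\frac{\mu_j^{2\beta+1}}{(\mu_j+\lam)^2}\le\min\{\cS(t),\cV(\lam)\}\,,
\]
which proves \eqref{eq:up1}.

\emph{Variance.} For $u,\mu\ge0$,
\[
u\,\frac{(\mu+\lam)^2}{(u+\lam)^2}\le u\Big(1+\frac{|u-\mu|}{u+\lam}\Big)^2\le2u+\frac{(u-\mu)^2}{2\lam}\,.
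\]
Take $\mu=\mu_j$ and integrate against the spectral measure of $T$ at $e_j$. With $A=B^s(B+\lam)^{-1}$, summation over $j$ gives
\begin{equation}\label{eq:var}
\cT_\lam\le K^2\Big(2\tr(ATA)+\frac{\|AZ\|_\HS^2}{2\lam}\Big)\,.
\end{equation}
Since $\tr(ABA)=\cV(\lam)$, \eqref{eq:up2} follows from \eqref{eq:moments}.

\emph{Lower bound.} The function $\rho$ is convex, so \eqref{eq:exact} and Jensen's inequality give $\int r_\lam\,dm_j\ge K^{-1}\rho(K\mu_j/\lam)$. By \eqref{eq:moments}, $\mu_j^{-1}u\,dm_j(u)$ is a probability measure with mean at most $\mu_j+1/n$. Jensen's inequality for this measure gives
\[
\int\frac u{(u+\lam)^2}\,dm_j(u)\ge\frac{\mu_j}{(\mu_j+\lam+1/n)^2}\,.
\]
Inserting both bounds in \eqref{eq:lowgen} proves \eqref{eq:low}.
\end{proof}

\subsection{Proof of the upper rates and their converses}

\begin{proof}[Proof of Theorem \ref{th:main}]
Condition (d) is covered by Lemma \ref{lem:index}. Also, (b) implies (c), because methods of exact type $\beta$ exist.

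\emph{(a) implies (b).} A method of type $q\ge\beta$ is of type $\beta$, for which $\cB(\lam)\le\lam^\beta$. Take $\lam=t=t_n$. Lemma \ref{lem:index} gives
\begin{equation}\label{eq:tuned}
\cV(\lam)+\lam^{2s-1}\le C\cS(\lam)\le Cna_n^2/\sigma^2\,.
\end{equation}
In particular $n\lam\gtrsim\lam^{-2r}\ge1$. Now \eqref{eq:up1} and \eqref{eq:up2} yield $\cR_n(\lam)\lesssim a_n^2$.

\emph{(c) implies (a).} Let $t$ be a small eigenvalue, and put $n=\lceil\cS(t)t^{-2\beta}+1/t\rceil$. By \eqref{eq:an}, $a_n^2\lesssim t^{2\beta}$, so some $\lam$ satisfies $\cR_n(\lam)\lesssim t^{2\beta}$. The first term of \eqref{eq:low} and Lemma \ref{lem:Lambda}(2) give $\lam\lesssim t$, since $\Lambda_\beta(t)=t$. As $1/n\le t$, the second term gives
\[
\cV(t)\lesssim\cV(\lam+1/n)\lesssim nt^{2\beta}\lesssim\cS(t)+t^{2\beta-1}\,.
\]
Because $t$ is an eigenvalue, $t^{2\beta-1}\le4t^{2r}\cV(t)$, and this term can be absorbed on the left. So $\cV(t)\lesssim\cS(t)$ at all small eigenvalues. The same follows for all small $t$, since $\cV$ decreases and $\cS$ is constant on each $[\mu_{j+1},\mu_j)$. Lemma \ref{lem:index} gives (a).

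\emph{The deviation bound.} Here constants do not depend on $R,\sigma,M$. We use the following inequality \cite{PS}. If $\zeta_i$ are independent centered vectors in a separable Hilbert space, and $\sum_i\EE\|\zeta_i\|^m\le\frac12m!\,v^2H^{m-2}$ for all $m\ge2$, then
\begin{equation}\label{eq:PS}
\PP\Big(\big\|\textstyle\sum_i\zeta_i\big\|>v\sqrt{2L}+2HL\Big)\le2e^{-L}\,.
\end{equation}
Let $\lam=t=t_n$ and $L=\log(8/\eta)\le n\lam$. Suppose a self-adjoint operator $G$ satisfies $\tr(GBG)\le W$ and $\|G\|^2\le W/\lam$. Then each of the bounds
\[
\|GZ\|_\HS^2\le CLW/n\,,\qquad\tr(GTG)\le CW
\]
fails with probability at most $\eta/4$. For the first, apply \eqref{eq:PS} with $v^2=W/n$ and $H=2\|G\|/n$. For the second, apply it with $v^2=W^2/(n\lam)$ and $H=W/(n\lam)$.

We use the first bound for $G=A_t$ and $W=\sum_{\mu_j>t}\mu_j^{2\beta-1}$. This $W$ is $o(\cS(t))$, because $\mu_j^{2r}\to0$ and $\cS(t)\to\infty$. So $R^2W\le\sigma^2\cS(t)$ for $n\ge n_0$. By \eqref{eq:bias}, the first term of \eqref{eq:decomp} then has norm at most $C\sqrt L\,a_n$.

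We use both bounds for $G=A$ and $W=C\cS(\lam)$. This is allowed by \eqref{eq:tuned}, since $\|A\|\le\lam^{s-1}$. Then \eqref{eq:var} gives $\cT_\lam\le CW$, and the resolvent identity gives
\[
\|B^sg_\lam(T)\|\le K\|B^s(T+\lam)^{-1}\|\le K\big(\|A\|+\|AZ\|/\lam\big)\le C\sqrt{W/\lam}\,.
\]
Conditionally on the design, apply \eqref{eq:PS} to the second term of \eqref{eq:decomp}, with $v^2=C\sigma^2W/n$ and $H=CM\sqrt{W/\lam}/n$. As $M^2L\le\sigma^2n\lam$, its norm is at most $C\sigma\sqrt{LW/n}\le C\sqrt L\,a_n$. The four exceptional events have total probability at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:indiv}]
We first show that the method is minimax if and only if, for some $C\ge1$,
\begin{equation}\label{eq:H}
\cV(\Lambda(Ct))\le C\cS(t)\qquad\text{for all small }t\,.
\end{equation}
Since $q\ge\frac12$, we have $d\ge1$ in Lemma \ref{lem:Lambda}(3). Hence, for $t<\mu_1$,
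\begin{equation}\label{eq:floor}
\cS(t)\lesssim nt^{2\beta}\quad\Longrightarrow\quad\Lambda(t)\gtrsim n^{-1/d}\ge1/n\,.
\end{equation}

Assume \eqref{eq:H} and take $\lam=c\Lambda(Ct_n)$, with $c$ from Lemma \ref{lem:Lambda}(1). Then $\cB(\lam)\le(Ct_n)^\beta$ and $\cV(\lam)\lesssim\cS(t_n)$, and $n\lam\gtrsim1$ by \eqref{eq:floor}. So \eqref{eq:up1} and \eqref{eq:up2} give $\cR_n(\lam)\lesssim a_n^2$. This step uses only \eqref{eq:type}.

Conversely, let the method be minimax. For small $t$ put $n=\lceil\cS(t)t^{-2\beta}\rceil$. By \eqref{eq:an} and \eqref{eq:low}, some $\lam$ satisfies
\[
\cB(\lam/K)\lesssim t^\beta\,,\qquad\cV(\lam+1/n)\lesssim nt^{2\beta}\lesssim\cS(t)\,.
\]
Lemma \ref{lem:Lambda}(2) and \eqref{eq:floor} give $\lam+1/n\lesssim\Lambda(Ct)$, and \eqref{eq:H} follows.

(i) For $\lam\ge t$ we have
\[
\frac1{4\lam^2}\sum_{\mu_j\le t}\mu_j^{2s+1}\le\cV(\lam)\le\cS(t)+\frac1{\lam^2}\sum_{\mu_j\le t}\mu_j^{2s+1}\,.
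\]
Since $\Lambda(Ct)\ge t$, \eqref{eq:H} is equivalent to \eqref{eq:crit}. If $\inf_j\mu_{j+1}/\mu_j>0$, then $\Lambda(t)\asymp t$, and Lemma \ref{lem:index} applies.

(ii) With $\theta=\beta/q>1$, \eqref{eq:H} reads $\cV(t^\theta)\lesssim\cS(t)$. As $\cS\le4\cV$, it implies $\cS(t^\theta)\lesssim\cS(t)$, and by iteration
\begin{equation}\label{eq:logdoub}
\cS(t^2)\le C\cS(t)\qquad\text{for small }t\,.
\end{equation}
Conversely, \eqref{eq:logdoub} gives $\cS(t^\theta)\lesssim\cS(t)$ and, for small $\lam$,
\[
\cV(\lam)\le\cS(\lam)+\sum_{i\ge1}\lam^{2^i-2}\cS(\lam^{2^i})\le\cS(\lam)\Big(1+\sum_{i\ge1}C^i\lam^{2^i-2}\Big)\lesssim\cS(\lam)\,.
\]
So \eqref{eq:H} is equivalent to \eqref{eq:logdoub}. The latter bounds $\cS(t)$ by a power of $\log(1/t)$. This is impossible for $s<\frac12$, since $\cS(\mu_j/2)\ge\mu_j^{2s-1}$. For $s=\frac12$, the functions $\cS$ and $\cF$ are one-sided limits of each other, so \eqref{eq:logdoub} is the stated condition.
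\end{proof}

\subsection{Proof of the worst-case loss}

Put $u_0=n^{-(1+\alpha)/D}\ge1/n$. From the definition of $D$ and the identity $s(1-\alpha)=\alpha r$ we get
\begin{equation}\label{eq:algebra}
\frac{(u^{2s-1}/n)^{\alpha-1}}{nu^2}=n^{-\alpha}u^{2r+1-D}\quad(u>0)\,,\qquad nu_0^{2r+1}=n^{-\alpha}u_0^{2r+1-D}=n^{1/D}\,.
\end{equation}
For finite $q$, let $\lam_1$ and $\lam_2$ be defined by
\begin{equation}\label{eq:l12}
n\lam_1^{2q}=n^{-\alpha}\lam_1^{-2}=n^{\frac{1-\alpha q}{q+1}}\,,\qquad n\lam_2^{2q}=\lam_2^{2s-2}=n^{\frac{1-s}{q+1-s}}\,.
\end{equation}
Both lie in $[1/n,1]$.

\begin{proof}[Proof of Theorem \ref{th:loss}]
\emph{Upper bound.} We use only \eqref{eq:type}. We may assume $q<\infty$, because $\chi_q=1/D$ for large $q$. Let $t=t_n$ and $m=t^{2\beta}\asymp a_n^2$, so that $t^{2s}=m^\alpha$. For large $n$ we have
\[
1\le t_+^{2s-1}\le\cS(t)\lesssim nm\,.
\]
Since $\sum_j\mu_j\le1$, also $\cV(\lam)\le\cS(t)+\min(t,\lam)^{2s}\lam^{-2}$. Apply Proposition \ref{prop:risk} with the parameter $\max(\lam,\Lambda(t))$, which is $\gtrsim1/n$ by \eqref{eq:floor}. In view of Lemma \ref{lem:Lambda}(1), this gives
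\begin{equation}\label{eq:ratio}
\frac{\cR_n^*}{a_n^2}\lesssim1+\frac{\cB(\lam)^2}m+\frac{\min(m^\alpha,\lam^{2s})}{nm\lam^2}\qquad\text{for all }\lam\in(0,1]\,.
\end{equation}

Let $q<\beta$. As $m\gtrsim1/n$, the right side is $\lesssim1+n\lam^{2q}+\min(n^{-\alpha}\lam^{-2},\lam^{2s-2})$. The better of the choices $\lam_1$ and $\lam_2$ gives the claim.

Let $q\ge\beta$. Put $u=\max(t_+,u_0)$, so that $m\gtrsim u^{2s-1}/n$. Take $\lam=xu$, where $x^{2q+2}=(u_0/u)^D\le1$. Then
\[
\cB(\lam)^2\le m+u^{2\beta}x^{2q}\,.
\]
For $u=t_+$ this holds because no eigenvalue lies in $(t,u)$. For $u=u_0$ it holds because $x=1$ and $\cB(\lam)\le\lam^\beta$. By \eqref{eq:algebra}, the right side of \eqref{eq:ratio} is therefore
\[
\lesssim1+nu^{2r+1}x^{2q}+n^{-\alpha}u^{2r+1-D}x^{-2}=1+2nu^{2r+1}x^{2q}\,.
\]
The quantity $nu^{2r+1}x^{2q}$ is a power function of $u\in[u_0,1]$, so it is largest at an endpoint. It equals $n^{1/D}$ at $u_0$ and $n^{(1-\alpha q)/(q+1)}$ at $1$. As $\alpha q\ge s$, the last exponent is the minimum appearing in $\chi_q$.

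\emph{Lower bound.} Take $k(x,y)=e^{-(x-y)^2/2}$ and $\nu=\sum_jp_j\delta_{10j}$, with $p_1\ge p_2\ge\dots>0$ and $p_1\ge\frac12$. The Gram matrix $\Gamma$ of the points $10j$ satisfies $\|\Gamma-I\|\le\frac12$. The $\mu_j$ are the eigenvalues of $(\sqrt{p_ip_j}\,\Gamma_{ij})_{i,j}$, so $p_j/2\le\mu_j\le2p_j$ by the min-max principle.

Suppose that $\lceil\omega/\mu\rceil$ of the masses equal $\mu$, and let $\lam_*\ge\max(\mu,1/n)$. Use \eqref{eq:low} separately for $\lam\ge\lam_*$ and $\lam\le\lam_*$, and use \eqref{eq:an} with $t=2\mu$. This gives
\begin{equation}\label{eq:example}
\cR_n^*\gtrsim\min\Big\{\cB(\lam_*/K)^2,\ \frac{\omega\mu^{2s}}{n\lam_*^2}\Big\}\,,\qquad a_n^2\lesssim\mu^{2\beta}+\frac1n\sum_{p_j>\mu}p_j^{2s-1}\,.
\end{equation}
We make two choices, both with $\omega=\frac14$.

First, let $\lam_*=u_0$ and $\mu^{2\beta}=u_0^{2s-1}/n$. By \eqref{eq:algebra}, $(u_0/\mu)^{2\beta}=n^{1/D}$. Let the only masses above $\mu$ be $p_1$ and $u_0$. Then $a_n^2\lesssim\mu^{2\beta}$ and $\cB(\lam_*/K)\gtrsim u_0^\beta$. By \eqref{eq:algebra}, both terms of the minimum in \eqref{eq:example} are $\gtrsim n^{1/D}\mu^{2\beta}$.

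Second, for finite $q$, let $\lam_*=\min(\lam_1,\lam_2)$ and $\mu=\min(\lam_*,n^{-1/(2\beta)})$. Let $p_1$ be the only mass above $\mu$. Then $a_n^2\lesssim1/n$, $\cB(\lam_*/K)\gtrsim\lam_*^q$ and
\[
\mu^{2s}\lam_*^{-2}\ge\min(n^{-\alpha}\lam_1^{-2},\lam_2^{2s-2})\,.
\]
So $\cR_n^*/a_n^2$ is at least of the order of the smaller of the two powers in \eqref{eq:l12}. Together, the two choices prove $\cL_n\gtrsim n^{\chi_q}$.

For a fixed design, take the choice that yields $\chi_q$, and superpose its masses for sample sizes $n_1<n_2<\dots$, with $\omega_l=2^{-l-2}$. Choose $n_l$ so large that the new masses are smaller than all earlier ones and sum to at most $2^{-l-1}$. Require also that $2^l\le\log n_l$, and that the earlier masses contribute at most $\log n_l$ to the sum in \eqref{eq:example}. Give the remaining mass to $p_1$. At $n=n_l$, each bound in \eqref{eq:example} deteriorates by a factor $O(\log n_l)$, which proves the last assertion.
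\end{proof}

\subsection{Proof of the results on filters near zero}

\begin{proof}[Proof of Theorem \ref{th:univ}]
We may assume $q<\infty$. We need one standard concentration bound: for $0<\tau\le1$ and a numerical constant $C$,
\begin{equation}\label{eq:event}
\tfrac12(B+\tau)\le T+\tau\le\tfrac32(B+\tau)
\end{equation}
holds with probability at least $1-C\tau^{-1}e^{-n\tau/C}$. This is the operator Bernstein inequality with intrinsic dimension \cite{Min}, applied to $(B+\tau)^{-1/2}Z(B+\tau)^{-1/2}$. That operator is an average of independent terms of norm at most $1/\tau$, whose second moment has norm at most $1/\tau$ and trace at most $1/\tau^2$.

Below we take $\lam\ge\tau\gtrsim n^{-1/d}$ with $d>1$. Since always $\cT_\lam\le K^2\lam^{-2}$, the complement of \eqref{eq:event} contributes $o(1)$ to $\EE\cT_\lam$. Let $\wh\mu_i$ be the ordered eigenvalues of $T$; they sum to at most $1$. On \eqref{eq:event}, operator monotonicity of $u\mapsto u^{2s}$ and the min-max principle give
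\begin{equation}\label{eq:emp}
\cT_\lam\le2\sum_i(\wh\mu_i+\tau)^{2s}\,\wh\mu_i\,g_\lam(\wh\mu_i)^2\,,\qquad\wh\mu_i\le\frac{3\mu_i+\tau}2\,,\qquad\mu_i\le2\wh\mu_i+\tau\,.
\end{equation}
In both upper bounds, $t=t_n$ and $n$ is so large that $t<\mu_1$.

\emph{Proof of (ii).} Take $\tau=\Lambda(t)\ge t$ and $\lam=3K\tau$. Then $\tau\gtrsim n^{-1/d}$ by \eqref{eq:floor}, and $\lam\le3Kt^{\beta/q}\le1$ for large $n$. Also $\cB(\lam)\le(3K)^q\cB(\tau)\lesssim t^\beta$. The indices with $\wh\mu_i<3\tau$ contribute $O(1)$ to the sum in \eqref{eq:emp}, by damping. For any other index we have $t<\mu_i\le3\wh\mu_i$, and its term is $\lesssim\wh\mu_i^{2s-1}\lesssim\mu_i^{2s-1}$. Hence $\EE\cT_\lam\lesssim\cS(t)$, and \eqref{eq:up1} gives $\cR_n(\lam)\lesssim a_n^2$. The spectrum entered only through the requirement $t_n<\mu_1$, so both assertions follow.

\emph{Upper bound in (i).} Now $\cS(t)\ge1$ gives $t\gtrsim n^{-1/(2r+1)}$. Take $\tau=t$ and $\lam=xt$, where
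\[
x^{2r+1+2p}=\max\big\{1,(nt^{2r+2})^{-1}\big\}\lesssim n^{1/(2r+1)}\,.
\]
Then $t\le\lam\le1$. Each of the first $\cS(t)$ terms of the sum in \eqref{eq:emp} is at most $K^2$. For the others $\wh\mu_i\le2t$, and the term is $\lesssim\wh\mu_i\,t^{2p-1}\lam^{-2p}$. Thus $\EE\cT_\lam\lesssim\cS(t)+t^{-1}x^{-2p}$. Since $\cB(\lam)\le\lam^\beta$, \eqref{eq:up1} gives
\[
\frac{\cR_n(\lam)}{a_n^2}\lesssim x^{2r+1}+\frac{x^{-2p}}{nt^{2r+2}}\le2x^{2r+1}\lesssim n^{1/(2r+1+2p)}\,.
\]

\emph{Lower bound in (i).} Take the kernel $k(i,j)=\mathbf 1\{i=j\}$ on $\NN$. Then $B$ and $T$ are diagonal, and their entries are the masses $p_j$ of $\nu$ and the empirical frequencies $\wh p_j$. Put
\[
\mu=n^{-1/(2r+1)}\,,\qquad x^{2r+1+2p}=1/\mu\,,\qquad u=x\mu\,.
\]
Let $p_1\ge\frac12$ and $p_2=u$, let $N=\lceil1/(4\mu)\rceil$ masses equal $\mu$, and let the others be smaller. By \eqref{eq:an}, $a_n^2\lesssim1/n$. Take $f^*=Ru^re_2$ and Gaussian noise. The $j$-th coordinate of $\wh f_\lam-f^*$ is
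\[
-r_\lam(\wh p_j)\langle f^*,e_j\rangle+\sigma g_\lam(\wh p_j)\sqrt{\wh p_j/n}\;z_j\,,
\]
where the $z_j$ are independent standard Gaussians. Note that $n\mu$ and $nu^{2r+1}=x^{2r+1}$ are positive powers of $n$. So the following hold with probability tending to one: $\wh p_j/p_j\in[\frac12,2]$ whenever $p_j\ge\mu$, by Chernoff's bound; $\sum_{p_j=\mu}z_j^2\ge N/2$; and $\sigma|z_2|/\sqrt n\le Ru^{r+1/2}/4$.

On this event, consider any $\lam$. If $\lam\ge4Ku$, then $|\wh p_2g_\lam(\wh p_2)|\le\frac12$. The second coordinate alone then gives a squared $L^2$ error of at least $R^2u^{2r+1}/16\asymp x^{2r+1}/n$. If $\lam\le4Ku$, then $|\wh p_jg_\lam(\wh p_j)|\gtrsim x^{-p}$ whenever $p_j=\mu$. These coordinates give a squared error $\gtrsim Nx^{-2p}/n\asymp x^{2r+1}/n$. Finally, $x^{2r+1}=n^{1/(2r+1+2p)}$.

\emph{Proof of (iii).} If $\varphi$ vanishes near $0$, then (ii) applies. Otherwise $\varphi>0$ on $(0,\infty)$. With the same diagonal kernel, let each mass $2^{-i}$, $i\ge3$, occur $N_i$ times. Put $N_i=1$ except along a sequence $(i_l)$, where $N_{i_l}=lF_l$ with $F_l=1+\sum_{i<i_l}N_i$. If the sequence is sparse enough, these masses sum to at most $\frac12$. One further atom carries the rest.

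Let $t=2^{-i_l}$ and $n=\lceil F_l\,t^{-2r-1}\rceil$. As $\cS(t)\le F_l\,t^{2s-1}$, \eqref{eq:an} gives $a_n^2\lesssim t^{2\beta}$. Suppose that for every $l$ some $\lam$ satisfies $\cR_n(\lam)\lesssim t^{2\beta}$. There is an eigenvalue $\mu_j\in[\lam/(8K),\lam/(2K)]$, and for it
\[
\int r_\lam\,dm_j\ge1-K\mu_j/\lam\ge\tfrac12\,.
\]
By \eqref{eq:lowgen}, $\lam\le Ct$ with $C$ independent of $l$. Now $nt\to\infty$, so \eqref{eq:moments} and Chebyshev's inequality give $m_j([t/2,2t])\ge\frac12$ whenever $\mu_j=t$ and $l$ is large. The second term of \eqref{eq:lowgen} is then
\[
\gtrsim\varphi\big(1/(2C)\big)^2\,lF_l\,t^{2s-1}/n\gtrsim l\,t^{2\beta}\,.
\]
This is a contradiction for large $l$.
\end{proof}

\subsection{Proof of the minimax rate}

\begin{proof}[Proof of Theorem \ref{th:minimax}]
The statement on spectral cut-off is a case of Theorem \ref{th:univ}(ii).

\emph{Lower bound.} We use Assouad's method. Let $J=\{j:\mu_j\ge t_n\}$ and $\delta^2=a_n^2/\cS(t_n^-)\le\sigma^2/n$. For $\omega\in\{\pm1\}^J$ put $f_\omega=\delta\sum_{j\in J}\omega_j\mu_j^{-1/2}e_j$. Then $\|B^sf_\omega\|=a_n$ and $\|B^{-r}f_\omega\|\le t_n^{-\beta}a_n=R$.

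With Gaussian noise, the laws of the sample for two neighboring $\omega$ have Kullback--Leibler divergence $2n\delta^2/\sigma^2\le2$. For uniform $\omega$, any guess of $\omega_j$ is therefore wrong with probability at least $e^{-2}/4>1/30$ \cite[Lemma 2.6]{Tsy}. A wrong sign in coordinate $j$ costs at least $\delta^2\mu_j^{2s-1}$. Summing over $J$ gives the first inequality.

Projecting $B^s\wh f$ onto the ball of radius $a_n$ does not increase the loss, and makes it at most $4a_n^2$. The first inequality still applies to the projected estimator. So for some $\omega$, the loss exceeds $a_n^2/60$ with probability at least $1/240$.

\emph{Comparison with $\tilde a_n$.} Put $\epsilon_n=\sigma^2/(R^2n)$, and recall that $t\le t_n$ if and only if $t^{2\beta}\le\epsilon_n\cS(t^-)$. We have $\cS(t^-)\le t^{2s-1}\cF(t)$, with equality for $s=\frac12$. Hence $t_n\le\tilde t_n$, with equality for $s=\frac12$.

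Suppose that $\mu_{2j}\ge c\mu_j$ for all $j$, and let $j=\cF(\tilde t_n)$. The eigenvalues $\mu_{j+1},\dots,\mu_{2j}$ lie in $[c\tilde t_n,\tilde t_n)$. Thus
\[
\epsilon_n\cS((c\tilde t_n)^-)\ge\epsilon_nj\,\tilde t_n^{\,2s-1}\ge\tilde t_n^{\,2\beta}\,,
\]
and $t_n\ge c\tilde t_n$.

Conversely, let $s<\frac12$ and $t_n\ge c\tilde t_n$ for all $n$, with $c\le1$. Define $x<1$ by $x^{1-2s}=c^{2\beta}/4$. For large $j$ put $u=x\mu_j$, and choose $n$ with $u^{2r+1}\le\epsilon_nj\le2u^{2r+1}$. Then $\tilde t_n\ge u$, so $t_n\ge cu$, and
\[
\tfrac12c^{2\beta}j\,u^{2s-1}\le\cS((cu)^-)\le j\mu_j^{2s-1}+(\cF(cu)-j)(cu)^{2s-1}\,.
\]
By the choice of $x$, this gives $\cF(cx\mu_j)\ge(1+c^{2r+1}/4)\,j$. Iterating a bounded number of times yields $\mu_{2j}\gtrsim\mu_j$.
\end{proof}

\end{document}
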